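# Progressive Hiding in Zero-Sum Games: Convergence and Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A familiar way to approach a card game is to lay the cards on the table, solve each deal by minimax, and combine the answers. This method is known to be unsound. We show that it becomes sound, in two-player zero-sum games with perfect recall, once the open-hand players pay a price $\lambda$ per nat for departing from an implementable policy. The value of a deal is then $\lambda$ times the logarithm of an effective resistance. The relaxed game is concave-convex and lies within $1/(8\lambda)$ of the real one, whatever its size. If $\lambda$ grows logarithmically, the last iterate converges almost surely to the set of Nash equilibria, using one sampled deal per iteration and no averaging, optimism or anchor policy. We also prove, unconditionally, that no algorithm based on tree traversals inherits the speed of open-hand search. In a game with $N$ plays, hiding a single card of $O((\log\log N)^2)$ bits can raise the number of traversals needed from one to $N^{\Omega(1/(\log\log N)^2)}$.

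## 1 Introduction

This paper studies what can be learned about a competitive game by playing it with open hands.

A Bridge player who wants to understand a deal spreads out the four hands and looks for the best line. Programs do the same: they sample deals, solve each one by minimax, and combine the answers. This method, called *determinization*, is behind strong programs [8, 14]. It is also unsound [7]. An open-hand solver plans to act differently in deals that it could not tell apart, and it never has a reason to bluff.

Heymann and Lanctot [11] proposed *progressive hiding*, in which the learner sees the hidden information but is penalized for relying on it. They studied common-payoff games and bounded the regret in an auxiliary game. They left the competitive case open, with a specific hope. Without their hidden information, Poker, Bridge and Stratego yield to dynamic programming, and a penalty might provide a path from that easy problem to the real one.

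This raises two questions. Does the path lead to an equilibrium? Does it keep some of the speed of dynamic programming when little is hidden? We answer the first question positively and the second negatively.

### 1.1 Contribution

Our first main result, Theorem 3, is that progressive hiding solves zero-sum games. Each iteration runs one penalized backward induction on one sampled deal. The schedule does not depend on the game, and the exploitability of the current policies tends to zero almost surely. The relaxation is what makes the iterates converge: without it, the same learner cycles in Matching Pennies. To our knowledge, this is the first such guarantee for a determinization method.

Our second main result, Theorem 4, is a lower bound for every algorithm that works by traversing the tree. With $\mathsf h$ hidden bits and accuracy $\epsilon$, it gives games that require $\exp(\tilde\Omega(\mathsf h/\epsilon))$ traversals. No bound polynomial in the number of deals, the depth and $1/\epsilon$ is therefore possible, whatever the penalty. The result also applies to counterfactual regret minimization (CFR) and its variants.

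Section 2 fixes the notation and Section 3 discusses earlier work. Section 4 analyzes the relaxed game. Section 5 presents the algorithm, Section 6 the lower bound, and Section 7 the limitations. All proofs are in the appendix.

## 2 Preliminary

### 2.1 Zero-Sum Games in Product Form

We use the product form [10, 11]. Nature draws a **deal** $\omega$ from a finite probability space $(\Omega,\mathbb P)$. At each stage $i\in[L]$, player $\mathcal P(i)\in\{1,2\}$ picks an action in a finite set $A_i$ with at least two elements. The set of **plays** is $\mathbb H=\Omega\times A_1\times\dots\times A_L$, and $N=|\mathbb H|$. Player 1 maximizes a reward $r:\mathbb H\to[0,1]$, and player 2 minimizes it.

A **position** $h=(\omega,a_1,\dots,a_{i-1})$ is a prefix of a play. We write $ha$ for its successors and $\mathbb P(h)$ for the probability of its deal. At $h$, the player to move observes only $\mathcal X_i(h)$. The positions of stage $i$ that share an observation form an **information set** $I$. We write $\mathcal I_p$ for the information sets of player $p$.

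We assume **perfect recall**: two positions in the same information set agree on all the earlier observations and actions of its owner.

### 2.2 Policies and Plans

An implementable **profile** $\gamma$ assigns a distribution $\gamma_I$ over actions to each information set. We write $\gamma_h=\gamma_I$ for $h\in I$.

Let $x(h)$ be the product of the probabilities that $\gamma$ gives to the actions of player 1 in $h$, and define $y(h)$ in the same way for player 2. The vectors $x$ and $y$ are the **plans** of $\gamma$. By perfect recall, they range over polytopes [22], and the owner's plan has a constant value $\pi(I)$ on each information set. We write $\pi_-(h)$ for the plan, at $h$, of the player who is not to move. Primes and other superscripts carry over from a profile to the objects derived from it.

The expected reward and the **gap** are
$$U(x,y)=\sum_{z\in\mathbb H}\mathbb P(z)x(z)y(z)r(z),\qquad \operatorname{gap}(\gamma)=\max_{x'}U(x',y)-\min_{y'}U(x,y').$$
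The Nash equilibria are the profiles with zero gap.

### 2.3 No-Regret Learning in Games

CFR [25] places a learner at each information set. If the learner at $I$ plays $\gamma_I^t$ and receives the reward vector $c_I^t$, its local regret is
$$R^{T,+}_{loc}(I)=\max\Big(0,\ \max_a\frac1T\sum_{t\le T}\big(c^t_I(a)-\langle\gamma_I^t,c_I^t\rangle\big)\Big).$$
Local regrets are related to plans by telescoping the product that defines $x(z)$:
$$x'(z)-x(z)=\sum_{ha}x'(h)\,\big(\gamma'_h(a)-\gamma_h(a)\big)\,x(ha\to z).\tag{1}$$
The sum runs over the moves of player 1 in $z$, and $x(ha\to z)$ is the part of the product that comes after $ha$. The same identity holds for player 2.

## 3 Related Works

Progressive hedging [19] solves a stochastic program one scenario at a time and penalizes disagreement between the scenarios. Information relaxation with penalties also yields bounds in stochastic control [4] and, with one player's policy held fixed, in zero-sum games [9]. For a single decision, alternating between a relaxed policy and a reference distribution under a Kullback–Leibler (KL) penalty is Blahut's algorithm [2]. In games, determinization combined with a learned policy works well empirically [3], without an equilibrium guarantee.

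The soft backward induction that we use is known [17, 21]. In those works the reference policy is fixed, whereas here it is the unknown. The concavity in Theorem 1 is an instance of the theorem of Shannon and Hagelbarger on resistances [20]. Proposition 2 rests on a form of Tellegen's identity from circuit theory.

Last-iterate convergence is usually obtained through optimism [12, 13], through regularization toward an anchor policy [18], or by changing the dynamics [23]. Theorem 3 obtains it from information relaxation, with plain gradient learners.

The lower bounds of [5] concern regret against an adversarial sequence of opponents, and do not constrain a solver that controls both players. The closest work to Theorem 4 is the proof by Feige and Kilian [6] that refereed games with private coins capture exponential time. We borrow their bisection with secret low-degree tests. We make only a few secretly chosen rounds binding, which shrinks the hidden information to one small card. A pointer-chasing argument in the style of [16] then makes the bound unconditional.

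## 4 Information Relaxation

Fix a profile $\gamma$ and a penalty $\lambda>0$. In the **open-hand game**, both players see the whole position and choose a distribution $\mu_h$ there. The player to move pays the opponent $\lambda\,\mathrm{KL}(\mu_h\|\gamma_h)$. This replaces the quadratic penalty of [11].

Each deal is now a game of perfect information. By the Gibbs variational formula, its value at $h$ is $\lambda\log Z(h)$, where $Z(z)=e^{r(z)/\lambda}$ on plays and
$$Z(h)=\sum_a\gamma_h(a)Z(ha)\ \ \text{(player 1)},\qquad \frac1{Z(h)}=\sum_a\frac{\gamma_h(a)}{Z(ha)}\ \ \text{(player 2)}.\tag{2}$$
These are the series and parallel laws for resistors. The **relaxed payoff** is
$$\Phi_\lambda(\gamma)=\lambda\sum_\omega\mathbb P(\omega)\log Z(\omega).$$
For a fully mixed $\gamma$, it tends to the average open-hand minimax value as $\lambda\to0$.

**Theorem 1.** *The relaxed payoff depends on $\gamma$ only through its plans. It is concave in $x$, convex in $y$, and satisfies*
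$$|\Phi_\lambda(x,y)-U(x,y)|\le\frac1{8\lambda}.$$
*It has a saddle point, and every saddle point has gap at most $1/(4\lambda)$.*

The error does not depend on the depth, the number of actions or the number of deals.

To describe the open-hand solution, set $\kappa(\omega)=1$ and
$$\frac{\kappa(ha)}{\kappa(h)}=\frac{Z(ha)}{Z(h)}\ \ \text{(player 1)},\qquad \frac{\kappa(ha)}{\kappa(h)}=\frac{Z(h)}{Z(ha)}\ \ \text{(player 2)}.\tag{3}$$
The optimal open-hand policy is $\mu_h(a)=\gamma_h(a)\kappa(ha)/\kappa(h)$. Thus $\kappa$ is the likelihood ratio of open-hand play to implementable play. Define the **local rewards**
$$c_I(a)=\lambda\sum_{h\in I}\mathbb P(h)\,\pi_-(h)\,\big(\kappa(ha)-\kappa(h)\big).\tag{4}$$

**Proposition 1.** *For any profiles $\gamma$ and $\gamma'$, with $c$ computed at $\gamma$,*
$$\Phi_\lambda(x',y)-\Phi_\lambda(x,y)\le\sum_{I\in\mathcal I_1}\pi'(I)\langle\gamma'_I-\gamma_I,c_I\rangle,$$
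$$\Phi_\lambda(x,y)-\Phi_\lambda(x,y')\le\sum_{I\in\mathcal I_2}\pi'(I)\langle\gamma'_I-\gamma_I,c_I\rangle.$$

Let $\delta(\gamma,\gamma')$ be the sum of the two right-hand sides, so that
$$\Phi_\lambda(x',y)-\Phi_\lambda(x,y')\le\delta(\gamma,\gamma').\tag{5}$$
In the original game, the analogue of $\delta$ is antisymmetric, which is why gradient learners cycle. The relaxation adds a dissipative term.

**Proposition 2.** *For any profiles $\gamma$ and $\gamma'$,*
$$\delta(\gamma,\gamma')+\delta(\gamma',\gamma)\ \ge\ \lambda\sum_z\mathbb P(z)\big(x(z)y'(z)+x'(z)y(z)\big)\Big(\sqrt{\kappa(z)}-\sqrt{\kappa'(z)}\Big)^2.$$

## 5 Progressive Hiding

### 5.1 Algorithm

> **Algorithm 1: Competitive Progressive Hiding**
>
> **Input:** penalties $\lambda^t$, and a learner for each information set.
>
> **For** $t=1,2,\dots$
> 1. Each learner outputs $\gamma_I^t$.
> 2. For each deal, solve the open-hand game for $(\gamma^t,\lambda^t)$ by (2) and (3).
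> 3. Give the learner at $I$ the vector $c_I^t$ defined by (4).

The **sampled version** solves a single deal drawn from $\mathbb P$. It replaces $\mathbb P(h)$ in (4) by the indicator of that deal, which gives an unbiased estimate $\hat c^t_I$.

**Interpretation of Algorithm 1.** Suppose $\gamma$ is fully mixed. Let $\mathrm{Proj}(\mu)_I$ be the conditional expectation of $\mu_h$ given $I$ under open-hand play, as in [11]. Then $c_I$ is a positive multiple of the vector with entries
$$\frac{\mathrm{Proj}(\mu)_I(a)}{\gamma_I(a)}-1.$$
Both players therefore reinforce the actions that their open-hand counterparts use more often than they do. By Proposition 1, a fully mixed profile with $\gamma=\mathrm{Proj}(\mu)$ is a saddle point.

### 5.2 Properties

The regret decomposition of [11] concerns an auxiliary game. Here it holds in the original game.

**Theorem 2.** *Whatever policies player 2 uses, Algorithm 1 gives player 1*
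$$\max_{x'}\frac1T\sum_{t\le T}\big(U(x',y^t)-U(x^t,y^t)\big)\le\sum_{I\in\mathcal I_1}R^{T,+}_{loc}(I)+\frac1T\sum_{t\le T}\frac1{4\lambda^t}.$$
*The same holds with the players exchanged. If $\lambda^t\ge L$, then $|c_I^t(a)|\le5$.*

With $\lambda^t=L\sqrt t$ and standard learners, the average plans thus converge at the $O(T^{-1/2})$ rate of CFR.

We now remove the averaging. Use the sampled version with projected gradient learners [24]:
$$\gamma_I^{t+1}=\Pi\big(\gamma_I^t+t^{-3/4}\,\hat c_I^t\big),\tag{6}$$
where $\Pi$ is the Euclidean projection onto the simplex.

**Theorem 3.** *In every game and from every initial profile, the iterates (6) have the following properties.*

*(a) If $\lambda^t=1+\lfloor\log_2t\rfloor$, then $\operatorname{gap}(\gamma^t)\to0$ almost surely.*

*(b) If $\lambda^t=\lambda>0$ is constant, then $(x^t,y^t)$ converges almost surely to a saddle point of $\Phi_\lambda$.*

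*(c) If $\lambda^t=\lambda\ge1$ is constant, then*
$$\frac1T\sum_{T\le t<2T}\mathbb E\operatorname{gap}(\gamma^t)\le\frac1{4\lambda}+\operatorname{poly}(N,\lambda)\,T^{-1/64}.$$

The equilibrium need not be unique or fully mixed.

The relaxation cannot be dropped. At $\lambda=\infty$, formula (4) becomes the usual counterfactual regret. In Matching Pennies, each gradient step is then orthogonal to the displacement from the equilibrium. The distance to the equilibrium can decrease only through a projection onto the boundary, so the iterates do not approach it.

**Proof Sketch for Theorem 3.** The learners have no regret, so the dissipation in Proposition 2 is small on average. Hence $\kappa$ is nearly constant in time on the plays that occur. With $\kappa$ frozen, both players climb the same function $\sum_z\mathbb P(z)x(z)y(z)\kappa(z)$. This function is identically one, because $\kappa$ is a likelihood ratio, so the plans must stall. No-regret learners that stall are near a saddle point, and they then stay near it.

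## 6 The Cost of Hiding

The bounds of Section 5 depend on the size of the game, whereas one backward induction solves an open-hand game of any size. One might hope for a bound that depends mainly on the amount of hidden information. We rule this out in the simplest setting.

In a **one-card game**, player 2 sees the deal, which we call the card, player 1 does not, and all moves are public. The **public tree** is the tree of move sequences.

A **sweep algorithm** has a processor at each node of the public tree. The processors know the rules, share random bits, and have unlimited memory and computing power. The only inputs are at the leaves, where each processor receives the rewards of its leaf for all cards. In one **sweep**, messages travel along the edges from the root to the leaves and then back. After the last sweep, the root outputs an estimate of the value.

An iteration of Algorithm 1, of CFR and its variants, or of mirror descent with a dilated regularizer takes a constant number of sweeps, with $O(|\Omega|)$ numbers per message. If the processors hold an approximate equilibrium, one more sweep estimates the value.

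**Theorem 4.** *Let $k,n\ge1$ be integers with $J=kn$ sufficiently large. There is a family of one-card games, differing only in their $\{0,1\}$-valued rewards, with*
$$L=5J+1,\qquad\log|\Omega|=O(k\log^2J),\qquad\log N=\Theta(J\log^2J),$$
*for which the following holds. Any sweep algorithm with messages of $\sqrt N$ bits that estimates the value of each game within $1/(3n)$, with probability at least $2/3$, needs at least $2^J$ sweeps.*

With the card face up, one sweep solves these games exactly. With the card hidden, there are two extreme cases.

- For $k=1$, the card has $O((\log\log N)^2)$ bits, and accuracy $1/\log_2 N$ requires $N^{\Omega(1/(\log\log N)^2)}$ sweeps. This exceeds every quasi-polynomial in $|\Omega|$, $\log N$ and $1/\epsilon$.
- For $n=1$, accuracy $1/3$ requires $2^{\tilde\Omega(\mathsf h)}$ sweeps, where $\mathsf h=\log_2|\Omega|$.

The card cannot be made much smaller. Backward induction on beliefs, in the manner of Aumann and Maschler [1], needs one sweep whose messages tabulate a Lipschitz function on a grid of $(L|\Omega|/\epsilon)^{O(|\Omega|)}$ points. When $L$ and $1/\epsilon$ are at most $\log_2 N$, this handles cards of $(1-o(1))\log_2\log_2 N$ bits.

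**Proof Sketch for Theorem 4.** Player 1 claims to know the result of composing $2^J$ random functions, each stored in different leaves. Player 2 tests the claim by bisection. The card lets him seal checks that she cannot see, so the players exchange only short fingerprints of the intermediate results. The upper part of the tree is then too small to carry the functions, and each sweep advances the composition by only one step.

## 7 Discussion

Penalized open-hand search leads to equilibrium in zero-sum games and stabilizes a learner that would otherwise cycle. In the worst case, the speed of backward induction is lost as soon as one small card is hidden.

**Limitation.** The rate in Theorem 3(c) is polynomial but far slower than the rates of optimistic methods with exact feedback. Algorithm 1 uses counterfactual weights, and we do not prove convergence of the bare iteration $\gamma\leftarrow\mathrm{Proj}(\mu)$. Theorem 4 bounds the number of sweeps, not the running time of algorithms with random access to the tree. We report no experiments.

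**Further work.** We do not know whether $\exp(\operatorname{poly}(\mathsf h/\epsilon))\cdot\operatorname{polylog}N$ sweeps always suffice for one-card games. It would also be useful to relate Proposition 2 to the stabilizing effect of risk aversion in general-sum games [15].

## A Proofs for Section 4

For a function $f$ on plays, write $\mathbb S[f]=\sum_z\mathbb P(z)f(z)$. By (2) and (3), $\sum_a\gamma_h(a)\kappa(ha)=\kappa(h)$. Hence
$$\kappa(h)=\sum_{z\text{ after }h}x(h\to z)\,y(h\to z)\,\kappa(z),\qquad\mathbb S[xy\kappa]=1.$$
Multiply (1) by $\lambda\mathbb P(z)y(z)\kappa(z)$ and sum over $z$. The term $\kappa(h)$ in (4) does not depend on $a$, so we obtain
$$\sum_{I\in\mathcal I_1}\pi'(I)\langle\gamma'_I-\gamma_I,c_I\rangle=\lambda\,\mathbb S[(x'-x)y\kappa].\tag{7}$$
The same computation for player 2 gives
$$\delta(\gamma,\gamma')=\lambda\big(\mathbb S[(x'y+xy')\kappa]-2\big).\tag{8}$$

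**Proof of Proposition 1.** Let $\tilde Z$ solve (2) when player 1 follows $\gamma'$ and player 2 follows $\gamma$. Set $\rho=\tilde Z/Z$ and
$$F(h)=\sum_{z\text{ after }h}x'(h\to z)\,y(h\to z)\,\frac{\kappa(z)}{\kappa(h)}.$$
We show that $F\ge\rho$ by backward induction. Both equal $1$ on plays. At a position of player 1,
$$F(h)=\sum_a\gamma'_h(a)\frac{Z(ha)}{Z(h)}F(ha)\ge\sum_a\gamma'_h(a)\frac{\tilde Z(ha)}{Z(h)}=\rho(h).$$
At a position of player 2, the arithmetic mean dominates the harmonic mean, so
$$F(h)=\sum_a\mu_h(a)F(ha)\ge\Big(\sum_a\frac{\mu_h(a)}{\rho(ha)}\Big)^{-1}=\Big(Z(h)\sum_a\frac{\gamma_h(a)}{\tilde Z(ha)}\Big)^{-1}=\rho(h).$$
The change in $\Phi_\lambda$ is therefore
$$\lambda\sum_\omega\mathbb P(\omega)\log\rho(\omega)\le\lambda\sum_\omega\mathbb P(\omega)\big(F(\omega)-1\big)=\lambda\,\mathbb S[(x'-x)y\kappa].\tag{9}$$
If $x'=x$, then (9), applied in both directions, shows that $\Phi_\lambda$ does not change. Replacing $Z$ by $1/Z$ exchanges the roles of the players. So $\Phi_\lambda$ is a function of the plans, and (7) and (9) give both inequalities. ∎

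**Proof of Theorem 1.** We have just seen that $\Phi_\lambda$ depends only on the plans. By (9), $\Phi_\lambda(\cdot,y)$ has a supergradient at every plan, and these are uniformly bounded. It is therefore concave and Lipschitz. Symmetrically, $\Phi_\lambda(x,\cdot)$ is convex and Lipschitz. The minimax theorem gives a saddle point.

Replace all the means in (2) by harmonic means, or all by arithmetic means. This gives
$$\mathbb E_\gamma\big[e^{-r/\lambda}\mid\omega\big]^{-1}\le Z(\omega)\le\mathbb E_\gamma\big[e^{r/\lambda}\mid\omega\big].$$
By Hoeffding's lemma, $\lambda\log Z(\omega)$ is within $1/(8\lambda)$ of $\mathbb E_\gamma[r\mid\omega]$. Averaging over $\omega$ gives the stated bound. Applying it to both terms of the gap gives the last claim. ∎

**Proof of Proposition 2.** Fix a deal $\omega$. Write $\kappa=\alpha\beta$, where $\alpha$ collects the factors of player 1 in (3) and $\beta$ those of player 2. Telescoping gives $\alpha(z)/\beta(z)=Z(z)/Z(\omega)$. Since $Z'(z)=Z(z)$ on plays,
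$$\kappa(z)=\alpha(z)^2\frac{Z(\omega)}{Z(z)},\qquad\kappa'(z)=\beta'(z)^2\frac{Z(z)}{Z'(\omega)}.$$
Now $x\alpha\,y'\beta'$ is the law of the play when player 1 follows $\mu$ and player 2 follows $\mu'$. It sums to one over the plays of the deal, so
$$\sum_zxy'\sqrt{\kappa\kappa'}=\sqrt{Z(\omega)/Z'(\omega)}.$$
Exchanging the two profiles gives the reciprocal, so $\sum_z(xy'+x'y)\sqrt{\kappa\kappa'}\ge2$. It follows that
$$\sum_z(xy'+x'y)(\kappa+\kappa')-4\ \ge\ \sum_z(xy'+x'y)\big(\sqrt\kappa-\sqrt{\kappa'}\big)^2.$$
Average over $\omega$ and use (8). ∎

## B Proof of Theorem 2

By Theorem 1 and Proposition 1,
$$U(x',y^t)-U(x^t,y^t)\le\sum_{I\in\mathcal I_1}\pi'(I)\langle\gamma'_I-\gamma^t_I,c^t_I\rangle+\frac1{4\lambda^t}.$$
Average over $t$ and use $0\le\pi'(I)\le1$.

For the last claim, $1\le Z\le e^{1/\lambda}$. If $\lambda\ge L$, then $\kappa(h)\le e$ and $\lambda|\kappa(ha)-\kappa(h)|\le e(e-1)<5$. Finally, $\sum_{h\in I}\mathbb P(h)\pi_-(h)\le1$, because it is the probability of reaching $I$ when the owner plays the actions that lead there. ∎

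## C Proof of Theorem 3

Fix $\lambda$ for now. The letter $C$ denotes constants that depend only on $N$ and $\lambda$, and are polynomial in both when $\lambda\ge1$. Since $1\le Z\le e^{1/\lambda}$ and $2^L\le N$, the functions $\kappa$, $c$ and $\hat c$ are bounded by $C$ and $C$-Lipschitz in $\gamma$. Define
$$G_\lambda(\gamma)=\max_{x',y'}\big(\Phi_\lambda(x',y)-\Phi_\lambda(x,y')\big),\qquad D(\gamma^\circ,\gamma)=\frac12\sum_I\pi^\circ(I)\|\gamma^\circ_I-\gamma_I\|^2.$$
Then $0\le G_\lambda\le1$ and $\operatorname{gap}\le G_\lambda+1/(4\lambda)$.

Let $d_{\rm pl}$ be the maximum-norm distance between the plans of two profiles. Both $\Phi_\lambda$ and $G_\lambda$ are $C$-Lipschitz for $d_{\rm pl}$. By (1) and the Cauchy–Schwarz inequality,
$$d_{\rm pl}(\gamma^\circ,\gamma)\le\sqrt{2L\,D(\gamma^\circ,\gamma)}.\tag{10}$$

**Lemma 1.** *Let $(\gamma(s))_{0\le s\le S}$ be a $C$-Lipschitz curve of profiles, and let $\zeta\ge0$. Suppose that for every profile $\gamma^\circ$ and all $s\le s'$,*
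$$D(\gamma^\circ,\gamma(s'))\le D(\gamma^\circ,\gamma(s))-\int_s^{s'}\delta(\gamma(u),\gamma^\circ)\,du+\zeta.\tag{11}$$
*Then the average of $G_\lambda$ along the curve is at most $C\big(S^{-1/16}+S^{5/16}\sqrt\zeta\big)$.*

*Proof.* Since $G_\lambda\le1$, we may assume that $S$ is large and $\zeta\le1$. Subscripts denote times, and $\operatorname{avg}$ denotes a time average.

*Step 1: $\kappa$ is nearly constant in time.* Apply (11) on $[0,S]$ with $\gamma^\circ=\gamma(u)$, and average over $u$. This gives $\operatorname{avg}_{s,u}\delta(\gamma(s),\gamma(u))\le C/S$. By Proposition 2,
$$\mathbb S\Big[\operatorname{avg}_{s,u}x_sy_u\big(\sqrt{\kappa_s}-\sqrt{\kappa_u}\big)^2\Big]\le C/S.$$
For each play, let $\bar y=\operatorname{avg}_uy_u$ and $\varphi=\operatorname{avg}_u(y_u\sqrt{\kappa_u})/\bar y$, with $\varphi=1$ if $\bar y=0$. Set
$$V=\bar y\,\operatorname{avg}_sx_s\big(\sqrt{\kappa_s}-\varphi\big)^2.$$
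Jensen's inequality gives $\mathbb S[V]\le C/S$. Since $x_sy_s^2\le y_s$, the Cauchy–Schwarz inequality gives $\operatorname{avg}_sx_sy_s|\sqrt{\kappa_s}-\varphi|\le\sqrt V$. Consequently,
$$e(s):=\mathbb S\big[x_sy_s|\kappa_s-\varphi^2|\big]\quad\text{satisfies}\quad\operatorname{avg}_se(s)\le CS^{-1/2}.\tag{12}$$

*Step 2: the plans move slowly.* Set $\tau=S^{-1/4}$. Let $\gamma=\gamma(s+u)$ and $\gamma'=\gamma(s)$, with $0\le u\le\tau$. Using (8) and $\mathbb S[xy\kappa]=\mathbb S[x'y'\kappa']=1$,
$$\delta(\gamma,\gamma')=\lambda\,\mathbb S\big[x'y'(\kappa-\kappa')-(x'-x)(y'-y)\kappa\big].$$
The second term is at most $C\tau^2$ in absolute value. In the first, replacing $x'y'$ by $\min(xy,x'y')$ also costs at most $C\tau^2$. The triangle inequality through $\varphi^2$ then gives
$$|\delta(\gamma,\gamma')|\le\lambda\big(e(s)+e(s+u)\big)+C\tau^2.$$
Let $m(s)=d_{\rm pl}(\gamma(s),\gamma(s+\tau))$. Apply (11) on $[s,s+\tau]$ with $\gamma^\circ=\gamma(s)$, and use (10):
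$$m(s)^2\le C\Big(\int_0^\tau\big(e(s)+e(s+u)\big)\,du+\tau^3+\zeta\Big).$$
By (12), the average of $m$ over $[0,S-\tau]$ is at most $C(S^{-3/8}+\sqrt\zeta)$.

*Step 3: slow plans are near a saddle point.* Let $\nu=\lceil S^{5/16}\rceil$ and $\sigma=\nu\tau$, which is of order $S^{1/16}$. By (5) and (11), for every $\gamma^\circ$,
$$\frac1\sigma\int_s^{s+\sigma}\big(\Phi_\lambda(x^\circ,y_u)-\Phi_\lambda(x_u,y^\circ)\big)\,du\le\frac C\sigma.$$
Over this window, the plans stay within $C\tau+\sum_{j<\nu}m(s+j\tau)$ of their value at time $s$. Hence
$$G_\lambda(\gamma(s))\le C\Big(\frac1\sigma+\tau+\sum_{j<\nu}m(s+j\tau)\Big).$$
Average over $s\le S-\sigma$ and use Step 2. The remaining times contribute at most $\sigma/S$. ∎

**The iterates satisfy (11).** Let $\eta_t=t^{-3/4}$ and $\xi^t=\hat c^t-c^t$. Since $\Pi$ is nonexpansive,
$$D(\gamma^\circ,\gamma^{t+1})\le D(\gamma^\circ,\gamma^t)-\eta_t\delta(\gamma^t,\gamma^\circ)+\eta_t\sum_I\pi^\circ(I)\langle\xi_I^t,\gamma_I^t-\gamma_I^\circ\rangle+C\eta_t^2.$$
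Let $M_t$ be the vector martingale with increments $\eta_t(\xi^t_I,\langle\xi_I^t,\gamma_I^t\rangle)_I$. Its increments have norm at most $C\eta_t$. The noise terms between two iterations $t$ and $t'$ sum to at most $C\|M_{t'}-M_t\|$, for all $\gamma^\circ$ simultaneously.

Interpolate the iterates linearly, letting iteration $t$ last for time $\eta_t$. Interpolation adds an error of $C\eta_t^2$ for each full step, and $C\eta_t$ for each of the two partial steps at the ends of an interval. On any range of iterations, (11) therefore holds with
$$\zeta=C\Big(\sup_t\eta_t+\sum_t\eta_t^2+\sup_{t,t'}\|M_{t'}-M_t\|\Big),$$
where $t$ and $t'$ run over that range.

If $\gamma^\circ$ is a saddle point, then $\delta(\cdot,\gamma^\circ)\ge0$ by (5). In that case (11) gives
$$D(\gamma^\circ,\gamma(s'))\le D(\gamma^\circ,\gamma(s))+\zeta\qquad(s\le s').\tag{13}$$

**Proof of (c).** The range $T\le t<2T$ has duration $S=\Theta(T^{1/4})$. Doob's inequality gives $\mathbb E\zeta\le CT^{-1/4}$. By Lemma 1, the expected average of $G_\lambda$ along the curve is at most $CT^{-1/64}$. The steps in this range are within a factor of two of each other, and $G_\lambda$ is Lipschitz, so the same bound holds for the iterates. ∎

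**Proof of (b).** We have $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, so $M_t$ converges almost surely. On this event, the value of $\zeta$ for the range $t\ge t_0$ tends to zero as $t_0\to\infty$.

Apply Lemma 1 to a piece of duration $S$ starting at iteration $t_0$. Let $t_0\to\infty$, and then $S\to\infty$. This shows that $\liminf G_\lambda(\gamma(s))=0$, so the curve has an accumulation point $\gamma^\circ$ that is a saddle point. By (13), $D(\gamma^\circ,\gamma(s))\to0$. By (10), the plans converge. ∎

**Proof of (a).** Let $\Sigma_\lambda$ be the nonempty compact set of profiles with $G_\lambda=0$. We use the following theorem [26]. Every function $f:[1,\infty)\to\mathbb R$ that is definable in the real field with restricted analytic functions is eventually monotone, and satisfies $|f(\lambda)|\le\lambda^K$ for some $K$ and all large $\lambda$.

For $\lambda\ge1$, the function $(\lambda,\gamma)\mapsto G_\lambda(\gamma)$ is definable in this structure, since it uses $\exp$ only on $[0,1]$ and $\log$ only on $[1,e]$. Two facts follow.

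1. Fix $\epsilon>0$. The minimum of $G_\lambda$ over the profiles at Euclidean distance at least $\epsilon$ from $\Sigma_\lambda$ is positive and definable; we set it to $1$ if there are no such profiles. Applying the theorem to its reciprocal shows that it is at least $\lambda^{-K}$ for some $K$ and all large $\lambda$.
2. For each $\gamma$, the distance from $\gamma$ to $\Sigma_\lambda$ converges as $\lambda\to\infty$. These distances are 1-Lipschitz in $\gamma$, so the convergence is uniform. Hence the Hausdorff distance between $\Sigma_j$ and $\Sigma_{j+1}$ tends to zero.

Call the range $2^{j-1}\le t<2^j$ block $j$. There $\lambda^t=j$, the duration is $\Theta(2^{j/4})$, and $\mathbb E\zeta_j\le\operatorname{poly}(j)\,2^{-j/4}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\zeta_j\le2^{-3j/16}$ for all large $j$.

By Lemma 1, each late block then contains a point with $G_j\le\operatorname{poly}(j)\,2^{-j/64}$. By the first fact, that point is within $\epsilon$ of some $\gamma^\circ\in\Sigma_j$. By (13), $D(\gamma^\circ,\cdot)\le\epsilon^2/2+o(1)$ at the end of the block.

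The function $D$ is Lipschitz, with a constant independent of $\lambda$. By the second fact, the same bound therefore holds for some $\gamma^{\circ\circ}\in\Sigma_{j+1}$. By (13), it persists throughout block $j+1$.

By (10), all the plans of block $j+1$ are thus within $\epsilon\sqrt L+o(1)$ of plans whose gap is at most $1/(4(j+1))$. The gap is Lipschitz in the plans and $\epsilon$ is arbitrary, so $\operatorname{gap}(\gamma^t)\to0$. ∎

## D Proof of Theorem 4

### D.1 The Games

For an integer $d\ge1$, let $q$ be the least power of two greater than $8Jd$. Take the least $d$ such that
$$w:=2^d\ge20(2d+4)J\log_2q.$$
Then $d=\Theta(\log J)$ and $w=\Theta(J\log^2J)$.

Let $\mathbb F$ be the field with $q$ elements. View a string $b\in\{0,1\}^w$ as a function on $\{0,1\}^d$, and let $\hat b:\mathbb F^d\to\mathbb F$ be its multilinear extension. By the Schwartz–Zippel lemma, the extensions of two distinct strings agree on at most a fraction $d/q$ of $\mathbb F^d$.

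Let $m=2^J$. A game of the family is specified by functions $f_1,\dots,f_m:\{0,1\}^w\to\{0,1\}^w$. Set $b_0=0$ and $b_j=f_j(b_{j-1})$. The **answer** is the bit $\hat b_m(0)$.

The card is uniformly distributed. It contains a residue modulo $n$, and the $k$ rounds of $[J]$ with that residue are **live**. For each live round, it also contains a key $(p,e,\sigma)$. Here $p,e\in\mathbb F^d$, and $\sigma$ is a univariate polynomial of degree at most $d$.

The public moves maintain an interval $(lo,hi)$, initially $(0,m)$. They also maintain a **claim** $(u^*,v^*)\in\mathbb F^d\times\mathbb F$, initially $(0,1)$. The claim is *true* if $\hat b_{hi}(u^*)=v^*$. Each of the $J$ rounds has five moves, with $mid=(lo+hi)/2$.

1. Player 2 announces a polynomial $E$ of degree at most $d$.
2. Player 1 announces $\theta\in\mathbb F\setminus\{0\}$.
3. Player 2 announces $u\in\mathbb F^d$.
4. Player 1 announces $v\in\mathbb F$.
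5. Player 2 either *accepts*, which sets $lo=mid$, or *disputes*, which sets $hi=mid$ and makes $(u,v)$ the claim.

After these rounds, $hi=lo+1$, and player 1 names a string $b\in\{0,1\}^w$. Her reward is $0$ in the following three cases, and $1$ otherwise.

- **(i)** The extension of $f_{hi}(b)$ does not take the value $v^*$ at $u^*$.
- **(ii)** $lo=0$ and $b\ne b_0$.
- **(iii)** The last accepted round was live, and its key and moves satisfy, with $g=E-\sigma$,
$$u=p+\theta e,\qquad g(\theta)=v,\qquad g(0)\ne\hat b(p).$$

Call the public nodes at which $b$ is named **final**, and let $M$ be their number. Then
$$m\le M\le q^{(2d+4)J}\le2^{w/20},\qquad|\Omega|=nq^{(3d+1)k}\le2^{w/10},\qquad2^w\le N\le2^{1.15w}.$$
This gives the sizes stated in the theorem.

**Lemma 2.** *If the answer is $1$, the value is at least $1-1/(8n)$. If it is $0$, the value is at most $1-7/(8n)$.*

*Proof.* Suppose the answer is $1$. Player 1 draws each $\theta$ uniformly, announces $v=\hat b_{mid}(u)$, and finally names $b_{lo}$. The claim is always true, so (i) and (ii) do not occur.

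In case (iii), the polynomial $g$ differs at $0$ from $\theta\mapsto\hat b_{mid}(p+\theta e)$, but agrees with it at the announced $\theta$. Both polynomials have degree at most $d$ and are fixed before $\theta$ is drawn. A union bound over the live rounds shows that (iii) has probability at most $kd/(q-1)\le1/(8n)$.

Suppose the answer is $0$. In a round that is not live, player 2 draws a fresh key privately. In every round he announces $E=\sigma+g$, where $g(\theta)=\hat b_{mid}(p+\theta e)$, and then $u=p+\theta e$. He accepts exactly when $v=\hat b_{mid}(u)$.

The claim is then always false. So either (i) occurs or $b\ne b_{lo}$. In the latter case, if $lo=0$, then (ii) occurs.

It remains to treat the case $b\ne b_{lo}$ and $lo>0$. Condition on the residue, on all the points $p$, and on the earlier moves. The polynomial $E$ is uniform and independent of $e$, because $\sigma$ is uniform. The point $u$ is then uniform, because $\theta\ne0$. The decision to accept is a function of the public moves. Hence the public moves, including $b$, are independent of the residue and of the points $p$.

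Given those moves, the last accepted round is therefore live with probability $1/n$, and its point $p$ is uniform. In that round $u=p+\theta e$, $g(\theta)=v$ and $g(0)=\hat b_{lo}(p)$. So (iii) occurs with probability at least $(1-d/q)/n\ge7/(8n)$. ∎

By Lemma 2, an estimate of the value within $1/(3n)$ determines the answer.

### D.2 Counting Sweeps

Draw $f_1,\dots,f_m$ independently and uniformly, and fix the random bits of the algorithm. It suffices to show that $m-1$ sweeps find the answer with probability $1/2+o(1)$.

The rewards below a final node depend on the functions only through $f_{hi}$. Group the final nodes with $hi=j$, together with their leaves, into a single **holder** of $f_j$.

Let $B_t$ be the list of all messages sent upward by final nodes during the first $t$ sweeps. The processors above the final nodes have no input. Thus the messages of holder $j$ in sweep $t$ are a function of $(f_j,B_{t-1})$, and the output is a function of $B_{m-1}$. The inputs that produce a given $B_t$ form a product set, so the functions remain independent given $B_t$. The length of $B_{m-1}$ is at most
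$$Q=mM\sqrt N\le2^{0.675w}.$$

Let $\epsilon_t$ be the total variation distance between $(B_t,b_{t+1})$ and $(B_t,b^*)$, where $b^*$ is an independent uniform string. Then $\epsilon_0=0$. We show that
$$\epsilon_t\le\epsilon_{t-1}+\sqrt{Q/2^w}\qquad(1\le t<m).\tag{14}$$

For a string $b$, let $\Delta(b)$ be the total variation distance between the law of $f_{t+1}(b)$ given $B_t$ and the uniform law. The string $b_t$ depends only on $f_1,\dots,f_t$, which are independent of $f_{t+1}$ given $B_t$. By convexity, $\epsilon_t\le\mathbb E\Delta(b_t)$.

The function $\Delta$ is determined by $B_{t-1}$ and by the messages of holder $t+1$ in sweep $t$. Given $B_{t-1}$, those messages are independent of $b_t$. Since $0\le\Delta\le1$,
$$\mathbb E\Delta(b_t)\le\epsilon_{t-1}+\mathbb E\Delta(b^*).$$

Finally, the $2^w$ values of $f_{t+1}$ are independent. Their mutual informations with $B_t$ therefore sum to at most the entropy of $B_t$, which is at most $Q$ bits. Pinsker's and Jensen's inequalities give $\mathbb E\Delta(b^*)\le\sqrt{Q/2^w}$. This proves (14).

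It follows that
$$\epsilon_{m-1}\le m\sqrt{Q/2^w}\le2^{-w/10}.$$
No function of $B_{m-1}$ predicts the bit $\hat b_m(0)$ with probability greater than $1/2+2^{-w/10}$, which is below $2/3$ for large $J$. At least $m=2^J$ sweeps are needed. ∎
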